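# On Region Merging: A Short Proof of the Error Bound, by Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nielsen and Nock bounded the error of a region merging algorithm that makes the tests inside true regions before the tests between them. We give a short proof of their bound, which also removes a logarithmic factor. It rests on one observation: each merge across true regions increases a sum of squares by at most a fixed amount, whatever the sizes of the regions. The bound holds with high probability under the premise on the number of regions used in the original analysis. It also holds without that premise if the order of the tests inside each true region does not depend on the observed image. An example shows that the original bound can fail when both conditions are dropped.

## 1. Introduction

Region merging is among the oldest ways to segment an image. Starting from single pixels, it examines neighboring regions in some order and joins those that pass a similarity test. Each decision is local and final, so many individually plausible merges might add up to a poor segmentation. The task of the analysis is to limit this accumulation.

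Nock [1] studied the question in a model with independent pixels, drawing on decision tree pruning. His result is qualitative: under an idealized order of the tests, the only likely error is to join whole true regions together. Nielsen and Nock [2, Theorem 3] then bounded the size of this error by

$$\mathcal O\left(g\sqrt{\frac{s_{opt}\ln s_{opt}}{|I|Q}\left(\ln\frac1{\delta'}+g\ln|I|\right)}\right)\tag{1}$$

with probability $>1-|I|\delta'$, and announced a hidden constant below $\sqrt6$. Here the image has $|I|$ pixels, $g$ grey-levels and $s_{opt}>1$ true regions, and $Q$ is a parameter of the model. The method later became known as statistical region merging [3].

The proof in [2], the only one we know of, follows absolute deviations through the tree of merges. It takes five lemmas, and combines a recursion on the tree, a concavity argument and an induction on depth whose details are omitted. This induction is the source of the factor $\ln s_{opt}$.

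We follow squared deviations instead. All merges across true regions then have the same maximal cost, so it suffices to count them, and neither the tree nor the factor $\ln s_{opt}$ appears. The tool is classical. The increase of the sum of squares at a merge is Ward's clustering criterion [4], and it has long been used to choose merges in images [5, 6]. Closest in spirit is the work of Fryzlewicz [7], who uses the underlying orthogonality to prove mean square bounds for a different bottom-up method on signals. Our contribution is to notice that the predicate of [1, 2] directly limits this increase.

The probability estimate needs some care. The analysis in [2] takes a union bound over the regions with $l$ pixels, on the premise that there are at most $(l+1)^g$ of them. We prove (1), with the same probability and a constant below $\sqrt6$, under that premise. Since the premise is not true of all connected regions, we also prove (1) without it, for all idealized orders that are fixed in advance inside each true region. With neither condition, (1) is false.

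Sections 2 and 3 recall the model and the predicate. Section 4 contains the proof, whose only outside ingredient is Hoeffding's inequality. Section 5 treats color images and gives the counterexample.

## 2. Image Generation Model

We use the model of [1, 2]. The grey-level $X_p\in\{1,\dots,g\}$ of each pixel $p\in I$ is a sum of $Q$ random variables with values in $[0,g/Q]$. (This range is implicit in Theorem 1 of [2], and explicit in [3].) The $Q|I|$ variables are independent, but need not be identically distributed. Their distributions form the scene $I^*$.

Let $\mu_p$ be the expectation of $X_p$. The ideal segmentation $s^*(I)$ is a partition of the pixels, determined by $I^*$, into $s_{opt}$ *true regions*. Each is 4-connected, and $\mu$ is constant on it. For a nonempty set $T$ of pixels, $\overline T$ and $\mathbf E(T)$ denote the averages of $X_p$ and of $\mu_p$ over $T$. The error of a segmentation $s(I)$ is

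$$Err(s(I),s^*(I))=\sum_{R\in s(I)}\ \sum_{O\in s^*(I)}\frac{|R\cap O|}{|I|}\,\bigl|\mathbf E(O)-\mathbf E(R)\bigr|.$$

## 3. Merging Predicate

Fix $0<\delta'<1$ and put $\delta=|I|\delta'$. The threshold for which (1) is stated is [2, eq. (4)]

$$b(T)=g\sqrt{\frac1{2Q|T|}\left(\ln\frac2{\delta'}+g\ln(|T|+1)\right)}.$$

The predicate $\mathcal P(R,R')$ is true when $|\overline R-\overline{R'}|\le b(R)+b(R')$. Equivalently, *some number $c$ lies within $b(R)$ of $\overline R$ and within $b(R')$ of $\overline{R'}$.*

We need two facts about $b$. First, $|T|\,b(T)^2$ increases with $|T|$, so

$$|T|\,b(T)^2\le B,\qquad\text{where } B=|I|\,b(I)^2.\tag{2}$$

Second, Hoeffding's inequality [8] says that a sum of $N$ independent variables, each with values in an interval of length $a$, is at distance at least $t$ from its expectation with probability at most $2\exp(-2t^2/(Na^2))$. Taking $N=Q|T|$ and $a=g/(Q|T|)$, we get, for every *fixed* set $T$,

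$$\Pr\bigl[\,|\overline T-\mathbf E(T)|>b(T)\,\bigr]\le\frac{\delta'}{(|T|+1)^g}.\tag{3}$$

## 4. Algorithm and Analysis

Algorithm $\mathcal A$ starts with one region per pixel and visits every pair of adjacent pixels once. If the two pixels lie in different regions $R$ and $R'$, it merges these regions when $\mathcal P(R,R')$ is true, and otherwise *rejects* the test. Call a test *inner* if its two pixels belong to the same true region, and *outer* otherwise. As in [2], we always require the following of $\mathcal A$:

- An outer test between true regions $O$ and $O'$ comes after all inner tests of $O$ and of $O'$.

For statements about probabilities, either one of two conditions will do.

- **(C)** For each $l$, the true regions with $l$ pixels, and the regions with $l$ pixels that $\mathcal A$ can form, belong to a fixed family of at most $(l+1)^g$ sets of size $l$.
- **(F)** The order of the inner tests of each true region is fixed before $I$ is drawn.

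Condition (C) is the counting premise of [2, Section 3], asked only of the regions that matter. Condition (F) lets the inner orders depend on $I^*$ in any way, and lets the outer tests be scheduled after seeing $I$.

Let $\mathcal G$ be the event that no inner test is rejected and that $|\overline O-\mathbf E(O)|\le b(O)$ for every true region $O$. The first theorem adapts the over-merging argument of [1].

**Theorem 1** *Under (C) or (F), the event $\mathcal G$ has probability $>1-\delta$.*

**Proof:** We choose a fixed family $\mathcal F$, containing the true regions, over which the bounds (3) sum to less than $\delta$.

Under (C), take the union of the given families. Each size $l$ contributes at most $\delta'$, and the size $l=|I|$ contributes less.

Under (F), take the regions that would appear if only the inner tests were made and all were accepted. These include the true regions, which are connected. There is one region per pixel and one per merge, hence fewer than $2|I|$, and each contributes at most $\delta'/2$.

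So, with probability $>1-\delta$, every $T\in\mathcal F$ satisfies $|\overline T-\mathbf E(T)|\le b(T)$. Suppose this holds, and consider the first rejected inner test, say between $T$ and $T'$ in the true region $O$. No outer test has touched $O$ yet, so $T,T'\subseteq O$. No earlier inner test was rejected, so $T,T'\in\mathcal F$. But then $c=\mathbf E(O)$ shows that $\mathcal P(T,T')$ is true, a contradiction. □

We now come to the main result. Its first part is deterministic. It applies in particular whenever all regions have averages within $b$ of their expectations, which is the event on which the proof in [2] takes place.

**Theorem 2** *In every run of $\mathcal A$ in which $\mathcal G$ holds,*

$$Err(s(I),s^*(I))\le\sqrt{6s_{opt}-4}\;\,b(I).\tag{4}$$

*Consequently, under (C) or (F), for any $I^*$ with $s_{opt}>1$ and any $0<\delta'<1$, with probability $>1-\delta$,*

$$Err(s(I),s^*(I))\le g\sqrt{\frac{6s_{opt}-4}{|I|Q}\left(\ln\frac1{\delta'}+g\ln|I|\right)}.\tag{5}$$

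This gives (1) with a constant below $\sqrt6$. Indeed, the ratio $(6s-4)/(s\ln s)$ equals $4/\ln2<6$ for $s=2$, and is less than $6/\ln3<6$ for $s\ge3$.

The proof uses one elementary identity. If numbers $f_p$ have average $f(T)$ over a set $T$, then expanding the square gives, for every $c$,

$$\sum_{p\in T}(f_p-c)^2=\sum_{p\in T}(f_p-f(T))^2+|T|\,(f(T)-c)^2.\tag{6}$$

In particular, the left-hand side is smallest at $c=f(T)$.

Write $\|f\|^2=\sum_{p\in I}f_p^2$. For a pixel $p$ with true region $O$ and final region $R\in s(I)$, put

$$y_p=\overline O,\qquad z_p=\overline R,\qquad w_p=\mathbf E(R).$$

**Lemma 1** *If $\mathcal G$ holds, then $\|y-z\|^2\le2(s_{opt}-1)B$.*

**Proof:** An inner merge joins two subsets of one true region. Since no inner test is rejected, each true region is assembled before any outer test touches it. Hence every outer merge joins two unions of true regions, there are at most $s_{opt}-1$ outer merges, and the final regions are unions of true regions. For any such union $T$ we have $y(T)=\overline T$.

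Let $V(T)=\sum_{p\in T}(y_p-y(T))^2$, and follow the sum of $V$ over the current regions. It starts at $0$ and ends at $\|y-z\|^2$. Inner merges leave it unchanged, because $y$ is constant on each true region.

For an outer merge of $R$ and $R'$, take the number $c$ supplied by $\mathcal P(R,R')$. By (6) and then (2),

$$\begin{aligned}
V(R\cup R')&\le\sum_{p\in R\cup R'}(y_p-c)^2\\
&=V(R)+V(R')+|R|(\overline R-c)^2+|R'|(\overline{R'}-c)^2\\
&\le V(R)+V(R')+2B.
\end{aligned}$$

So each outer merge adds at most $2B$. □

**Proof of Theorem 2:** On $\mathcal G$, inequality (2) gives

$$\|\mu-y\|^2=\sum_{O\in s^*(I)}|O|\,(\mathbf E(O)-\overline O)^2\le s_{opt}B.$$

The error is the average of $|\mu_p-w_p|$ over the pixels, so $|I|\,Err^2\le\|\mu-w\|^2$ by Cauchy–Schwarz. On each final region, $w$ is the average of $\mu$ and $z$ is a constant, so $\|\mu-w\|^2\le\|\mu-z\|^2$ by (6). With Lemma 1,

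$$|I|\,Err^2\le\|\mu-z\|^2\le2\|\mu-y\|^2+2\|y-z\|^2\le(6s_{opt}-4)B,$$

which is (4).

For (5), we may assume $\delta\le1$, as the claim is otherwise empty. Since $|I|\ge2$, we then have $2/\delta'\le1/\delta'^2$ and $|I|+1\le|I|^2$. Hence $b(I)^2\le g^2(\ln(1/\delta')+g\ln|I|)/(|I|Q)$, and (5) follows from (4) and Theorem 1. □

The proof shows a little more. The same bounds hold for $\|\mu-z\|/\sqrt{|I|}$, the root mean square distance between the noiseless scene and the output image with its regions averaged.

## 5. Color Images and Ordering

For **RGB** images, the predicate of [2] asks that $\mathcal P$ hold in each of the three channels, and the error is summed over the channels. Under (C) or (F), take the union bound of Theorem 1 over all three. With probability $>1-3\delta$, no inner test is rejected and every true region $O$ has its three averages within $b(O)$ of their expectations. Each accepted merge satisfies $\mathcal P$ in every channel, so the proof of Theorem 2 applies to each channel separately. The total error is then at most three times the bound (4).

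It remains to explain why some condition such as (C) or (F) is needed. Connected regions are far more numerous than $(l+1)^g$. A row of $2k$ pixels, together with any $k$ of the pixels just below it, already gives $\binom{2k}{k}$ regions of size $3k$. An order that looks at the data can use this freedom to split a true region into a light part and a dark part.

**Theorem 3** *Let $g=7$, $Q=1$ and $\delta'=1/|I|^2$. There are scenes of size $4\times m$ with $s_{opt}=2$, and orders that depend on $I$ and meet the requirement on $\mathcal A$, for which $Err(s(I),s^*(I))\ge1/8$ with probability tending to $1$ as $m\to\infty$.*

For these parameters, (1) would give an error $\mathcal O(\sqrt{(\ln m)/m})$ with probability tending to $1$.

**Proof:** Rows 1 and 3 have constant value $4$, and row 4 has constant value $5$. The pixels of row 2 are independently $1$ or $7$, with equal probabilities. The true regions are $O_1$, made of rows 1 to 3, with expectation $4$, and $O_2$, made of row 4, with expectation $5$.

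First test the horizontal pairs of rows 1, 3 and 4, which makes each of these rows a region. Next test each pixel of row 2 with its neighbor in row 1 if its value is $1$, and with its neighbor in row 3 if its value is $7$. These tests are accepted, because $b>7$ for a single pixel. They leave $O_1$ divided into a region $R_-$ containing row 1 and a region $R_+$ containing row 3. Then make the remaining inner tests, and finally the outer tests.

If $K$ pixels have value $7$, then

$$\overline{R_-}=3+\frac{2K-m}{2m-K},\qquad\overline{R_+}=5+\frac{2K-m}{m+K}.$$

Both fractions are at most $\eta=|2K-m|/m$ in absolute value. The expectation of $\eta^2$ is $1/m$, while $m\,b(O_2)^2\to\infty$. By Markov's inequality, $\eta\le b(O_2)$ with probability tending to $1$. Assume that this happens.

By (2), every set $T$ of at least $m$ pixels has $b(T)\le2b(I)$, which tends to $0$. So for large $m$, every test between $R_-$ and $R_+$ is rejected. The first outer test then merges $R_+$ with $O_2$, since $|\overline{R_+}-5|\le b(O_2)$. As $|R_+|\ge|O_2|$, the final region $R=R_+\cup O_2$ has $\mathbf E(R)\le9/2$. The pixels of $O_2$ form a quarter of the image, so they alone contribute at least $1/8$ to the error. □

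The fast implementation in [2] sorts the pairs of pixels by their observed differences, and is presented there only as an approximation of $\mathcal A$. Like the original theorem, Theorem 2 concerns the idealized algorithm.
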